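\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{\textbf{Generic exactness of convex relaxations of moving horizon estimation for disturbance-affine polynomial systems in continuous time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability guarantees for nonlinear moving horizon estimation (MHE) usually presuppose a global minimizer of a nonconvex problem. We show that, generically, a convex moment relaxation of finite order delivers this minimizer. The system is polynomial in the state and affine in the disturbance, and the cost is quadratic in the disturbance with a state-independent weight. Disturbance bounds are allowed if this weight is diagonal, state constraints are soft, and near-optimal trajectories must lie in a known box. For every bounded data record, with no detectability or small-noise condition, the priors in a given cube for which the relaxation of order $d$ is not exact have measure $O(d^{-1/\gamma})$, where $\gamma$ is an absolute constant. For exponentially detectable systems with bounded signals and a sufficiently long horizon, this yields a robustly exponentially stable scheme that solves on average at most three convex problems of one fixed order per sample and returns a certified global minimizer for a slightly shifted prior. These relaxations keep time continuous. For time-invariant optimal control problems of the same class without input bounds, we also prove that the classical moment--sum-of-squares hierarchy converges exponentially fast for almost every initial state.
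\end{abstract}

\section{Introduction}

Moving horizon estimation reconstructs the state of a system by fitting a model trajectory to recent measurements. Its robust stability under nonlinear detectability is well understood in discrete time \cite{AR,KM,SMKZM}, and Schiller and M\"uller \cite{SM} established it in continuous time for arbitrary sampling. These results concern a \emph{global} minimizer of the fitting problem. That problem is nonconvex, and the solvers used in practice are local. The discrepancy matters most for poor priors and large disturbances, which is where one would choose MHE over a linearized filter.

One response is to give up optimality, either by using an auxiliary observer \cite{subopt} or by tolerating an optimization error \cite{Ale}. Another is to relax the problem to a semidefinite program \cite{WKG,Dum,Teng}. Exactness of such a relaxation is typically checked after solving it, or is guaranteed at small noise \cite{CAPT}. In static polynomial optimization, much more is known: Lasserre's hierarchy generically terminates at a finite order, as shown by Nie \cite{Nie} using results of Marshall \cite{Mar}. For optimal control, the hierarchy of \cite{LHPT} converges asymptotically. The general rates known to us, starting with $O(1/\log\log d)$ in \cite{KHJ} and improved in \cite{STL}, are at best algebraic. Finite termination seems unlikely at first sight, since value functions are in general neither polynomial nor differentiable.

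In this paper, we prove that generic finite termination nevertheless holds if only the dependence on the state and the disturbance is truncated and time is kept continuous. We consider disturbance-affine polynomial systems with a cost that is quadratic in the disturbance, box constraints on the disturbance, and an a priori state bound (Assumptions~\ref{as:poly} and~\ref{as:box}). There are three results.
\begin{enumerate}
\item For every bounded data record and almost every prior, a relaxation of finite order returns the unique global minimizer. The measure of the exceptional priors decays algebraically in the order, uniformly over bounded data (Theorem~\ref{thm:exact}). Neither detectability, stabilizability, nor small noise is required.
\item Under exponential detectability and for bounded signals, one fixed order and an occasional small random shift of the prior give the stability bound of \cite{SM}, with an arbitrarily small loss (Theorem~\ref{thm:stab}).
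\item Finite termination also holds for optimal control from almost every initial state. For time-invariant problems without input bounds, the hierarchy of \cite{LHPT} then converges exponentially (Theorem~\ref{thm:ocp}).
\end{enumerate}

The prior weighting plays a central role. Through the transversality condition, it turns the optimality system into an initial value problem. Hence, a generic choice of the $n$ entries of the prior makes the whole infinite-dimensional problem nondegenerate. From this we construct a polynomial subsolution of the Hamilton--Jacobi equation that is tight along the optimal trajectory. It need not approximate the value function anywhere else.

Several ingredients have precedents. Moment relaxations with continuous time appear in \cite{LGS}. Propagation of regularity along optimal trajectories was studied in \cite{CF}, smooth tight subsolutions in \cite{Ber}, and smooth sum-of-squares certificates for problems with a smooth value function in \cite{BCRB}. Approximating square roots to obtain exponential rates is the idea of \cite{BR} in the static case. Our results do not cover hard state constraints, and they make no claim of polynomial complexity in the dimension or the horizon.

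Section~\ref{sec:pre} states the problem. Section~\ref{sec:mhe} treats the relaxation, its exactness, and robust stability. Section~\ref{sec:ocp} addresses optimal control, and Section~\ref{sec:ex} gives examples. The technical proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|x|_P^2=x^\top Px$, and $a_+=\max\{a,0\}$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken over time, and $\lambda_{\max}(P_2,P_1)$ is the largest generalized eigenvalue. The measure of a set is its outer Lebesgue measure. A polynomial is SOS if it is a sum of squares of polynomials.

\subsection{Problem setup}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=f_0(x,u)+G(x,u)w,\qquad y=h_0(x,u)+D(u)w,
\end{equation}
with $x\in\R^n$ and $w\in\W\subseteq\R^q$. All maps are polynomial in $x$, with coefficients that are continuous in the known input $u$. Given bounded data $(u,y)$ on a window $[0,T]$ and a prior $\bar x$, the objective of \cite{SM} is
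\begin{equation}\label{eq:ls}
2\lambda^T|\chi-\bar x|_{P_2}^2+\int_0^T\lambda^{T-\tau}\big(2|w|_Q^2+|y-h_0(x,u)-D(u)w|_R^2\big)\,d\tau,
\end{equation}
where $\chi=x(0)$, $\lambda\in(0,1)$, and $P_2,Q,R\succ0$. We absorb the data into the coefficients and study the more general problem
\begin{equation}\label{eq:P}
\begin{gathered}
J^*(\bar x)=\inf_{\chi,w}J_{\bar x}(\chi,w),\qquad
J_{\bar x}(\chi,w)=|\chi-\bar x|_P^2+\int_0^T\ell(\tau,x,w)\,d\tau+\phi(x(T)),\\
\dot x=f(\tau,x,w),\qquad x(0)=\chi .
\end{gathered}
\end{equation}
A pair $(\chi,w)$ is admissible if $\chi\in\R^n$ and $w\in L^2([0,T];\W)$. Its cost is infinite if the solution does not exist on $[0,T]$.

\begin{assumption}[Structure]\label{as:poly}
We have $f=f_0(\tau,x)+G(\tau,x)w$ and $\ell=\ell_0(\tau,x)+\ell_1(\tau,x)^\top w+|w|^2_{M(\tau)}$. The maps $f_0,G,\ell_0,\ell_1,\phi$ are polynomial in $x$ with bounded measurable coefficients, $\ell,\phi\ge0$, and $P\succ0$. The matrix $M(\tau)\succ0$ is diagonal and measurable, and $M$ and $M^{-1}$ are bounded. The set $\W$ is a product of closed, possibly unbounded, intervals of positive length.
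\end{assumption}

\begin{assumption}[A priori bound]\label{as:box}
A compact cube $\B$ of priors and a box $\X=[-b,b]^n$ are given with the following property. For every $\bar x\in\B$ and $t\in[0,T]$, each solution on $[0,t]$ with $|\chi-\bar x|_P^2+\int_0^t\ell\,d\tau\le J^*(\bar x)+1$ stays in the interior of $\X$.
\end{assumption}

\begin{remark}[Scope]\label{rem:scope}
If $\W=\R^q$, diagonality is no restriction, since we may use $M^{1/2}w$ as the disturbance. A polynomial state constraint $g(x)\ge0$ can be imposed softly: append a component $s\in[0,\infty)$ to $w$ and add a multiple of $(g(x)-s)^2$ to $\ell$. For the cost \eqref{eq:ls}, Assumption~\ref{as:box} holds for large $b$ whenever $x^\top f$ is bounded above by a multiple of $(1+|x|^2)(1+|w|^2)$.
\end{remark}

Throughout, $c>0$ and $C>0$ denote small and large constants, respectively, which may change from line to line. They depend only on the dimensions, the degrees, $\W,\B,\X$, and upper bounds on $T$, $P^{\pm1}$, $M^{\pm1}$, and the coefficients. In particular, they depend on the data only through bounds on $u$ and $y$.

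\section{Convex moving horizon estimation}\label{sec:mhe}

\subsection{Setup}
Write $\W=\{w:g_j(w)\ge0\ \forall j\}$, with one function $g_j(w)=\beta_j-s_jw_{i(j)}$, $s_j=\pm1$, for each finite endpoint. Let $\Q_d$ be the cone of polynomials in $(x,w)$ of the form
\[
\varsigma_0+\sum_i\varsigma_i\,(b^2-x_i^2)+\sum_j\varsigma_j'\,g_j ,
\]
where the multipliers are SOS and every term has degree at most $2d$. We always take $d\ge\max\{2,\deg f,\deg\ell,\deg\phi\}$.

A \emph{relaxed trajectory of order $d$} is an integrable family $(L_\tau)_{\tau\in[0,T]}$ of linear functionals on the polynomials in $(x,w)$ of degree at most $2d$ such that, for all $t\in[0,T]$,
\begin{equation}\label{eq:rel}
L_t(1)=1,\qquad L_t\ge0\text{ on }\Q_d,\qquad
L_t(s)=L_0(s)+\int_0^tL_\tau(\nabla s^\top f)\,d\tau
\end{equation}
for every polynomial $s(x)$ of degree at most $d$. The relaxation of \eqref{eq:P} is
\begin{equation}\label{eq:R}
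\inf_L\ L_0(|x-\bar x|_P^2)+\int_0^TL_\tau(\ell)\,d\tau+L_T(\phi)\quad\text{subject to \eqref{eq:rel}}.
\end{equation}
This is a convex problem with a linear cost, finite-dimensional linear dynamics, and pointwise linear matrix inequalities. As shown below, \eqref{eq:P} has a minimizer, and its disturbance is bounded. Point evaluation along it is feasible, so the value of \eqref{eq:R} is at most $J^*$.

\begin{definition}[Exactness]
The relaxation is \emph{exact} if \eqref{eq:P} has a unique optimal trajectory $(x^*,w^*)$, the value of \eqref{eq:R} is $J^*$, and every optimal $L$ satisfies $L_\tau(x)=x^*(\tau)$ for all $\tau$ and $L_\tau(w)=w^*(\tau)$ for almost all $\tau$.
\end{definition}

\subsection{Exactness analysis}\label{sec:an}
Fix a smooth, compactly supported map $\vartheta:\R^n\to\R^n$ that is the identity on $\X$. The \emph{saturated problem} is obtained by replacing $x$ with $\vartheta(x)$ in $f,\ell,\phi$. By Assumption~\ref{as:box}, applied up to the first exit time, the two problems have the same trajectories of cost at most $J^*+1$, and hence the same minimizers. The saturated cost is coercive and weakly lower semicontinuous on the admissible set. Therefore a minimizer exists, and $J^*\le C$. The analysis below and in the Appendix refers to the saturated problem, whereas \eqref{eq:R} and membership in $\Q_d$ always refer to the original polynomials.

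Define
\[
\kappa=-\tfrac12M^{-1}(\ell_1+G^\top p),\qquad H_{\rm u}=(\ell+p^\top f)|_{w=\kappa},\qquad \psi_j=-\sqrt{M_{i(j)}}\,g_j(\kappa),
\]
as functions of $(\tau,x,p)$, where $M_i$ are the diagonal entries of $M$. Since $\ell+p^\top f=H_{\rm u}+|w-\kappa|_M^2$, the Hamiltonian is
\[
H=\min_{w\in\W}(\ell+p^\top f)=H_{\rm u}+\sum_j(\psi_j)_+^2 .
\]
We also use
\[
H^{[\mu]}=H_{\rm u}+\sum_j(2\mu_j\psi_j-\mu_j^2),
\]
which satisfies $H^{[\mu]}\le H$ whenever all $\mu_j\ge0$. Every minimizer has a costate $p^*$ with
\begin{equation}\label{eq:pmp}
\begin{gathered}
\dot x^*=H_p,\qquad \dot p^*=-H_x,\qquad w^*=\proj_\W\kappa,\\
p^*(0)=-2P(\chi^*-\bar x),\qquad p^*(T)=\nabla\phi(x^*(T)),
\end{gathered}
\end{equation}
and $\|p^*\|_\infty+\|w^*\|_\infty\le C$; see the proof of Lemma~\ref{lem:prop}.

We need to quantify the influence of constraints that are only barely active. Let $\psi_j^*(\tau)$ be the value of $\psi_j$ along $(x^*,p^*)$. For $\eta\ge0$, let $H^\eta$ be $H^{[\mu]}$ with the choice
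\begin{equation}\label{eq:mu}
\mu_j=\psi_j\ \text{ if }\psi_j^*(\tau)\ge\eta,\qquad \mu_j=(\psi_j^*(\tau))_+\ \text{ otherwise}.
\end{equation}
It is smooth in $(x,p)$ and agrees with $H$ to first order at $(x^*,p^*)$. In particular, $H^0$ is the Hamiltonian obtained by freezing the active components of $w$ and leaving the others free. With all derivatives taken in $(x,p)$ along $(x^*,p^*)$, set
\begin{equation}\label{eq:Y}
\dot Y=\begin{bmatrix}0&I\\-I&0\end{bmatrix}\nabla^2H^0\,Y,\quad
Y(T)=\begin{bmatrix}I\\ \nabla^2\phi\end{bmatrix},\quad
\Delta(\eta)=\sum_j\int_{\{0\le\psi_j^*<\eta\}}|\nabla\psi_j^\top Y|^2\,d\tau .
\end{equation}

\begin{definition}[Regular minimizer]
A minimizer is \emph{$\eps$-regular} if $\Delta(\eps^4)\le\eps^2$ and all admissible pairs satisfy
\begin{equation}\label{eq:G}
J_{\bar x}(\chi,w)-J^*\ge8(T+2)\,\eps\,\|x-x^*\|_\infty^2 .
\end{equation}
\end{definition}

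\begin{proposition}\label{prop:gen}
Let Assumptions~\ref{as:poly} and~\ref{as:box} hold and $0<\eps\le c$. For all $\bar x\in\B$ outside a set of measure at most $C\eps$, every minimizer is $\eps$-regular.
\end{proposition}

\begin{proposition}\label{prop:cert}
There is an absolute constant $\gamma$ with the following property. Let Assumption~\ref{as:poly} hold, and let a minimizer of the saturated problem be $\eps$-regular, $0<\eps\le c$, and stay in the interior of $\X$. Then, for $d\ge C\eps^{-\gamma}$, there exist $V(\tau,x)$ and $\omega(\tau,x)$, polynomial in $x$ of degree at most $d$, such that $V$ has Lipschitz coefficients,
\begin{equation}\label{eq:c1}
|x-\bar x|_P^2+V(0,x)-J^*\in\Q_d,\qquad \phi(x)-V(T,x)\in\Q_d,
\end{equation}
and, for almost all $\tau$, we have $\omega(\tau,x^*(\tau))=w^*(\tau)$ and
\begin{equation}\label{eq:c2}
\partial_\tau V+\nabla V^\top f+\ell-\eps|x-x^*(\tau)|^2-|w-\omega|_M^2\in\Q_d .
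\end{equation}
\end{proposition}

The proofs are given in Sections~\ref{app:gen} and~\ref{app:cert}. Together, the propositions give the main result.

\begin{theorem}[Generic exactness]\label{thm:exact}
Let Assumptions~\ref{as:poly} and~\ref{as:box} hold. The set of priors $\bar x\in\B$ for which the relaxation of order $d$ is not exact has measure at most $Cd^{-1/\gamma}$. For almost every $\bar x\in\B$, the relaxation is exact for all sufficiently large $d$.
\end{theorem}

\begin{proof}
Suppose that a minimizer is $\eps$-regular and $d\ge C\eps^{-\gamma}$. For a relaxed trajectory $L$, the map $\tau\mapsto L_\tau(V(\tau,\cdot))$ is absolutely continuous with derivative $L_\tau(\partial_\tau V+\nabla V^\top f)$. Hence the cost of $L$ minus $J^*$ equals
\[
L_0\big(|x-\bar x|_P^2+V(0,x)-J^*\big)+\int_0^TL_\tau(\partial_\tau V+\nabla V^\top f+\ell)\,d\tau+L_T\big(\phi-V(T,x)\big).
\]
All three terms are nonnegative by \eqref{eq:c1} and \eqref{eq:c2}, so the value of \eqref{eq:R} is $J^*$.

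If $L$ is optimal, then $L_\tau(|x-x^*(\tau)|^2)=L_\tau(|w-\omega|_M^2)=0$ almost everywhere. The Cauchy--Schwarz inequality for $L_\tau$ gives $L_\tau(w)=L_\tau(\omega)$ and $L_\tau((x_i-x_i^*)s)=0$ for $\deg s\le d$. Thus $L_\tau(x)=x^*(\tau)$, for all $\tau$ by continuity, and $L_\tau(w)=\omega(\tau,x^*(\tau))=w^*(\tau)$. Applying this to the point evaluations along any other minimizer proves uniqueness.

The first claim follows from Proposition~\ref{prop:gen} with $\eps=(C/d)^{1/\gamma}$; for bounded $d$ it is trivial. The second follows because the priors that are exceptional for every small $\eps$ form a null set.
\end{proof}

\begin{remark}[Size of the relaxation]
We have not optimized $\gamma$, and $C$ may grow rapidly with $n$ and $T$. Like \eqref{eq:P}, problem \eqref{eq:R} is posed over functions of time. Theorems~\ref{thm:exact} and~\ref{thm:stab} concern its exact solution and do not account for discretization errors.
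\end{remark}

\subsection{Robust stability analysis}
In closed loop, the prior is generated by the estimator and could be exceptional. A small random shift removes this difficulty.

Let $\mathcal T\subset(0,\infty)$ be an unbounded, locally finite set of sampling times. Let $k(t)$ be the first sampling time not before $t$, and let $\bar\delta=\sup_{t\ge0}(k(t)-t)<T$. At $t_i\in\mathcal T$, we use the cost \eqref{eq:ls} on the most recent window, of length $T_{t_i}=\min\{t_i,T\}$. As in \cite{SM}, we set $\hat x(0)=\hat\chi$, and for $t>0$ we read $\hat x(t)$ from the trajectory computed at time $k(t)$.

\begin{assumption}[Boundedness and detectability]\label{as:det}
The signals $u,w$ obey given bounds, $0$ is interior to $\W$, and the true state stays in a compact cube $\B_0$. Assumption~\ref{as:box} holds for all windows with $\B=\B_0+[-1,1]^n$ and one box $\X$. For some $P_1\succ0$, any two solutions of \eqref{eq:sys} in $\X$ with the same input $u$ satisfy
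\begin{equation}\label{eq:det}
|x_1(t)-x_2(t)|_{P_1}^2\le\lambda^t|x_1(0)-x_2(0)|_{P_2}^2+\int_0^t\lambda^{t-\tau}\big(|w_1-w_2|_Q^2+|y_1-y_2|_R^2\big)\,d\tau .
\end{equation}
\end{assumption}

Inequality \eqref{eq:det} follows from \cite[Assumption~1]{SM}. If it holds on all of $\R^n$, a suitable box $\X$ exists automatically, by comparison with the true trajectory.

Given an order $d$ and a radius $r\in(0,1]$, the scheme performs the following steps at each $t_i$.
\begin{enumerate}
\item Let $\bar x$ be the projection of $\hat x(t_i-T_{t_i})$ onto $\B_0$ in the norm $|\cdot|_{P_2}$, and set $\bar x'=\bar x$.
\item Solve \eqref{eq:R} with the prior $\bar x'$. If an optimal $L$ is obtained and $J_{\bar x'}(L_0(x),L_{(\cdot)}(w))$ equals the relaxed value, accept this pair and its trajectory.
\item Otherwise, draw $\bar x'$ uniformly from $\bar x+[-r,r]^n$ and return to Step~2.
\end{enumerate}
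An accepted pair attains a lower bound on $J^*(\bar x')$, so it is a global minimizer of $J_{\bar x'}$.

\begin{theorem}[Robust stability at a fixed order]\label{thm:stab}
Consider \eqref{eq:sys} and \eqref{eq:ls} under Assumptions~\ref{as:poly} and~\ref{as:det}. Let $\theta>0$ and $c_\theta=4(1+\theta)^2$, and suppose that
\[
c_\theta\lambda_{\max}(P_2,P_1)\lambda^{T-\bar\delta}=\rho^{T-\bar\delta}\quad\text{for some }\rho\in(0,1).
\]
Then there exist $d$ and $r$, depending on the signals only through their bounds, such that the expected number of convex problems solved per sample is at most three and, almost surely, for all $t_i\in\mathcal T$,
\begin{equation}\label{eq:rges}
|x(t_i)-\hat x(t_i)|_{P_1}^2\le c_\theta\rho^{t_i}|x(0)-\hat\chi|_{P_2}^2+2c_\theta\int_0^{t_i}\rho^{t_i-\tau}|w(\tau)|_Q^2\,d\tau .
\end{equation}
\end{theorem}

Setting $\theta=0$ gives the horizon condition and the bound of \cite[Th.~1]{SM}. Hence every horizon admitted there is admitted here for small $\theta$.

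\begin{proof}
We first show that no prior is exceptional if the optimal cost is small. With $z=(\chi,w)$, the saturated cost \eqref{eq:ls} is $\|\mathcal R(z)\|^2$ for a Hilbert-space-valued map $\mathcal R$. This map has a Lipschitz derivative on bounded sets and satisfies $\|\mathcal R(z)-\mathcal R(z^*)\|\ge c\|z-z^*\|$. For $J(z)\le J^*+1$, first-order optimality gives
\[
J(z)-J^*=\|\mathcal R(z)-\mathcal R(z^*)\|^2+2\langle\mathcal R(z^*),\mathcal R(z)-\mathcal R(z^*)\rangle\ge(c-C\sqrt{J^*})\|z-z^*\|^2 .
\]
By Lemma~\ref{lem:prop}, \eqref{eq:G} holds with a fixed small $\eps_0$ if $J^*\le c$. Since $0$ is interior to $\W$ and $\|w^*\|_2^2\le CJ^*$, constraints are active for a total time of at most $CJ^*$. Thus $\Delta(\eps_0^4)\le CJ^*$. Consequently, there are $j_0>0$ and $d_0$ such that all orders $d\ge d_0$ are exact whenever $J^*\le j_0$.

Choose $r$ such that $2|a|_{P_2}^2\le\theta^2j_0$ on $[-r,r]^n$. Then choose $d\ge d_0$ with $Cd^{-1/\gamma}\le(2r)^n/2$. By Theorem~\ref{thm:exact}, each draw succeeds with probability at least $1/2$, which proves the claim on the expected number of problems.

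Let $J^\circ_{\bar x}$ be the cost of the true trajectory. A draw occurs only if $J^\circ_{\bar x}\ge J^*(\bar x)>j_0$. Hence the triangle inequality gives $J^\circ_{\bar x'}\le(1+\theta)^2J^\circ_{\bar x}$ in all cases. The remaining argument follows \cite{SM}. For $t>0$ with $k(t)=t_i$, inequality \eqref{eq:det} and global optimality yield
\[
|x(t)-\hat x(t)|_{P_1}^2\le\lambda^{t-t_i}\big(J^*(\bar x')+J^\circ_{\bar x'}\big)\le\lambda^{t-t_i}A(t_i),
\]
where
\[
A(t_i)=c_\theta\lambda^{T_{t_i}}|(x-\hat x)(t_i-T_{t_i})|_{P_2}^2+c_\theta\int_{t_i-T_{t_i}}^{t_i}\lambda^{t_i-\tau}|w|_Q^2\,d\tau .
\]
Set $k_0=t_i$ and $k_{j+1}=k(k_j-T)$ as long as $k_j>T$. Since $k_j-k_{j+1}\ge T-\bar\delta$ and $\lambda\le\rho$, we obtain
\[
A(k_j)\le\rho^{k_j-k_{j+1}}A(k_{j+1})+c_\theta\int_{k_j-T}^{k_j}\rho^{k_j-\tau}|w|_Q^2\,d\tau .
\]
The last window starts at $0$. Moreover, $k_{j+2}<k_j-T$ by minimality of $k_{j+1}$, so each time belongs to at most two windows. Iterating the inequality gives \eqref{eq:rges}.
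\end{proof}

\section{Consequences for optimal control}\label{sec:ocp}

Now remove the prior term from \eqref{eq:P}, fix $\chi=x_0$, and denote the optimal value by $\mathcal V(x_0)$. In \eqref{eq:R}, we correspondingly drop the prior term and require $L_0(s)=s(x_0)$ for all polynomials $s(x)$ of degree at most $d$.

For time-invariant $f$ and $\ell$, the SOS form of the hierarchy of \cite{LHPT} is the finite-dimensional semidefinite program
\begin{equation}\label{eq:las}
\mathcal V_d(x_0)=\sup\big\{V(0,x_0):\ \partial_\tau V+\nabla V^\top f+\ell\in\widetilde\Q_d,\ \ \phi-V(T,\cdot)\in\Q_d\big\}.
\end{equation}
Here $V$ is a polynomial in $(\tau,x)$ of degree at most $2d$. The cone $\widetilde\Q_d$ is defined like $\Q_d$, in the variables $(\tau,x,w)$ and with the additional generator $\tau(T-\tau)$.

\begin{theorem}[Generic initial states]\label{thm:ocp}
Let Assumption~\ref{as:poly} hold. Suppose that, for every $x_0\in\B$ and $t\le T$, each solution from $x_0$ with $\int_0^t\ell\,d\tau\le\mathcal V(x_0)+1$ stays in the interior of $\X$ on $[0,t]$. Then the following hold for almost every $x_0\in\B$.
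\begin{enumerate}
\item[(i)] The relaxation \eqref{eq:R} with initial state $x_0$ is exact for all sufficiently large $d$.
\item[(ii)] If $f,\ell$ are time-invariant and $\W=\R^q$, there is $a=a(x_0)>0$ such that $0\le\mathcal V(x_0)-\mathcal V_d(x_0)\le\exp(-ad)$ for all sufficiently large $d$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{app:ocp}. No smoothness of $\mathcal V$ is assumed. Statement (ii) remains true if input bounds that $w^*$ satisfies are added as generators, since this only enlarges $\widetilde\Q_d$ and preserves $\mathcal V_d\le\mathcal V$.

\section{Examples}\label{sec:ex}

\paragraph{A batch reactor.} The benchmark used in \cite{SM} is
\[
\dot x_1=-2k_1x_1^2+2k_2x_2+w_1,\qquad \dot x_2=k_1x_1^2-k_2x_2+w_2,\qquad y=x_1+x_2+w_3,
\]
with $k_1,k_2>0$, $\W=[-0.1,0.1]^3$, and diagonal $Q$. Impose its state constraints $0.1\le x_i\le5$ softly, as in Remark~\ref{rem:scope}. Then Assumption~\ref{as:poly} holds. Undisturbed solutions in the positive orthant are bounded, so $J^*$ is bounded on $\B$. The accumulated cost bounds $|\chi|$ and $\int|x|^2$, and $\frac d{d\tau}\log(1+|x|^2)$ is at most a multiple of $1+|x|$. This gives Assumption~\ref{as:box}. Theorem~\ref{thm:exact} therefore applies for every horizon and every bounded measurement record.

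\paragraph{Exceptional priors exist.} Let $F$ be a positive definite sextic form on $\R^3$ that is not SOS, such as the Motzkin form plus a small multiple of $|x|^6$. Let $h_1$ be the Taylor polynomial of degree six of $(1-|x|^2+F)^{1/2}$ at $0$, and let $h_2=A|x|^4$. Take $\dot x=0$, $T=1$, $P=I$, $\W=\R$, $\phi=0$, and $\ell=w^2+h_1^2+h_2^2$. For $\bar x=0$ and $w=0$, the cost is
\[
J(\chi)=1+F(\chi)+O(|\chi|^8)+A^2|\chi|^8 .
\]
For large $A$, we have $J\ge1$ on the unit ball, and $J\ge|\chi|^2>1$ outside it. Hence $J^*(0)=1$.

If $J-1$ belonged to $\Q_d$, its lowest homogeneous part $F$ would be SOS. Since $\Q_d$ is closed \cite{Mar}, some functional is nonnegative on $\Q_d$ and negative on $J-1$. Adding evaluation at $0$ and normalizing gives a constant relaxed trajectory of cost less than $1$. By continuity, the gap persists for priors near $0$. Thus the exceptional set in Theorem~\ref{thm:exact} can have positive measure at every order, and one prior can be exceptional at all orders.

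\paragraph{Why time is kept continuous.} Let $\dot x=w$, $\ell=x^2+w^2$, $\phi=0$, and $x_0\ne0$. A feasible polynomial $V$ in \eqref{eq:las} with $V(0,x_0)=\mathcal V(x_0)$ would satisfy $V_x(\tau,x^*)=-2\dot x^*$. Then $\sinh(T-\tau)$ would be a polynomial in $\tau$ and $\cosh(T-\tau)$, which is false. Even this problem has no exact certificate that is polynomial in time.

\section{Conclusion}
For disturbance-affine polynomial systems satisfying Assumptions~\ref{as:poly} and~\ref{as:box}, the global minimizer required by continuous-time MHE theory is, for almost every prior, the solution of a convex problem of finite order, regardless of the noise level. Under exponential detectability and with bounded signals, a single order suffices for a randomized scheme that retains the known stability bound up to an arbitrarily small loss. The same certificates give exponential convergence of the classical hierarchy from almost every initial state for time-invariant problems without input bounds. Hard state constraints, and realistic bounds on the order for structured models, remain open.

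\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:gen}}\label{app:gen}
The first lemma is a quantitative form of the almost-everywhere second differentiability of convex functions.

\begin{lemma}\label{lem:cvx}
Let $\Phi:\R^n\to\R$ be convex and $C$-Lipschitz on $\B+[-n,n]^n$, and let $\sigma>0$. For all $a\in\B$ outside a set of measure at most $C\sigma$,
\[
\Phi(a+z)\le\Phi(a)+s^\top z+|z|^2/\sigma\qquad\text{for all }|z|\le1,\ s\in\partial\Phi(a).
\]
\end{lemma}

\begin{proof}
Let $\mathbf e_i$ be the unit vectors. Remove the relatively open set of those $a$ for which
\[
\Phi(a+t\mathbf e_i)+\Phi(a-t\mathbf e_i)-2\Phi(a)>t^2/(n\sigma)
\]
for some $i$ and $t\in(0,n]$. On the relevant segment of a line in direction $\mathbf e_i$, the second derivative of $\Phi$ is a positive measure of mass at most $C$. The displayed inequality forces the interval of radius $t$ about $a$ to have mass greater than $t/(n\sigma)$. By Vitali's covering lemma and Fubini's theorem, the removed set has measure at most $C\sigma$.

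For the remaining $a$, the convex function $\Psi(z)=\Phi(a+z)-\Phi(a)-s^\top z$ is nonnegative, so $\Psi(\pm t\mathbf e_i)\le t^2/(n\sigma)$. Hence $\Psi(z)\le\frac1n\sum_i\Psi(nz_i\mathbf e_i)\le|z|^2/\sigma$.
\end{proof}

\begin{lemma}\label{lem:prop}
Suppose that a minimizer satisfies $J-J^*\ge\sigma|\chi-\chi^*|^2$ whenever $J\le J^*+1$, where $\sigma\in(0,1]$. Then $J-J^*\ge c\sigma\|x-x^*\|_\infty^2$ for all admissible pairs.
\end{lemma}

\begin{proof}
Let $\delta=J(\chi,w)-J^*$. Saturation gives $|f|\le C(1+|w|)$ and $\ell\ge c|w|^2-C$. Hence $\|x\|_\infty^2+\|w\|_2^2\le C(1+\delta)$, which settles the case $\delta>1$.

Let $\delta\le1$, and solve $-\dot p=\ell_x+f_x^\top p$, $p(T)=\nabla\phi(x(T))$, along $(x,w)$. The coefficients are affine in $w$, so $\|p\|_\infty\le C$. Weight the inner product of $L^2$ by $2M$. Then
\[
\nabla J=\big(2P(\chi-\bar x)+p(0),\ w-\kappa(\cdot,x,p)\big),
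\]
and this gradient is Lipschitz on bounded sets by Gronwall's inequality. The direction
\[
z=\big(-2P(\chi-\bar x)-p(0),\ \proj_\W\kappa-w\big)
\]
is feasible and bounded, and it satisfies $\langle\nabla J,z\rangle\le-\|z\|^2$. A step of a fixed small length decreases the cost by at least $c\|z\|^2$. Therefore $\|z\|^2\le C\delta$. For $\delta=0$, this proves \eqref{eq:pmp}.

In general, $(x,p)$ solves the Hamiltonian system up to an error $C\sqrt\delta$ in $L^1$, and $|p(0)+2P(\chi-\bar x)|\le C\sqrt\delta$. The Hamiltonian vector field is Lipschitz on bounded sets. Gronwall's inequality, applied \emph{forward} in time, gives
\[
\|x-x^*\|_\infty\le C\big(|\chi-\chi^*|+\sqrt\delta\big)\le C\sqrt{\delta/\sigma}.\qedhere
\]
\end{proof}

Next, cut off $H_{\rm u}$ and the $\psi_j$ smoothly outside a large ball in $(x,p)$ that contains all optimal $(x^*,p^*)$ in its interior. For $\xi\in\X$, let $Z(\tau,\xi)$ solve the resulting Hamiltonian system with $Z(T,\xi)=(\xi,\nabla\phi(\xi))$. The map $Z$ is $C$-Lipschitz, and every minimizer satisfies $(x^*,p^*)=Z(\cdot,x^*(T))$. Define $Y$ and $\Delta(\eta;\xi)$ by \eqref{eq:Y} along $Z(\cdot,\xi)$.

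\begin{lemma}\label{lem:deg}
For all $\eta>0$, we have $\int_\X\Delta(\eta;\xi)\,d\xi\le C\eta$.
\end{lemma}

\begin{proof}
Differentiate the integral equation for $Z$ weakly in $\xi$. Since $\nabla a_+=\mathbf 1_{\{a\ge0\}}\nabla a$ almost everywhere for Lipschitz $a$, we get $D_\xi Z=Y$ almost everywhere.

Restrict $\xi$ to a segment of $\X$ parallel to a coordinate axis, and let a prime denote differentiation along it. For Lipschitz $a$ and a smooth map $F$ with bounded derivatives, the total variation obeys
\[
\Var(F(a)')\le C\big(\Var a'+\sup|a'|^2\big),\qquad \Var((a_+)')\le2\Var a'+2\sup|a'| .
\]
The second bound follows from the distributional inequality $(a_+)''\ge-|a''|$; compare \cite{Sav}.

The Hamiltonian vector field is a smooth function of $Z$ and the $(\psi_j(Z))_+$. The Picard iterates $Z_k$ are uniformly Lipschitz in $\xi$, so
\[
\Var Z_{k+1}'(t)\le C+C\int_t^T\Var Z_k'(\tau)\,d\tau .
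\]
Induction and lower semicontinuity of the variation give $\Var Z'(\tau)\le C$. Thus $a=\psi_j(\tau,Z(\tau,\cdot))$ satisfies $\Var a'\le C$. Integration by parts yields
\[
\int_{\{0\le a<\eta\}}|a'|^2=\int(\min\{a_+,\eta\})'\,a'\le\eta\big(\Var a'+2\sup|a'|\big)\le C\eta .
\]
Integrate over $\tau$ and over the segments, and sum over $j$ and the coordinate directions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
The function $\Phi(a)=|a|_P^2-J^*(a)=\sup_{\chi,w}\{2a^\top P\chi-J_0(\chi,w)\}$ is convex and locally bounded by $C$, hence locally $C$-Lipschitz. Every minimizer gives $2P\chi^*\in\partial\Phi(\bar x)$. Outside the set of Lemma~\ref{lem:cvx}, with $\sigma\le1$, we have
\[
J_{\bar x}(\chi,w)-J^*\ge\Phi(\bar x)-\Phi(\bar x+z)+2z^\top P\chi\ge2z^\top P(\chi-\chi^*)-|z|^2/\sigma
\]
for $|z|\le1$. If $J\le J^*+1$, then $\chi\in\X$, and the choice $z=c\sigma P(\chi-\chi^*)$ gives $J-J^*\ge c\sigma|\chi-\chi^*|^2$. Lemma~\ref{lem:prop} yields \eqref{eq:G} for $\sigma=C\eps$.

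By Lemma~\ref{lem:deg} and Markov's inequality, the set $\{\xi:\Delta(\eps^4;\xi)>\eps^2\}$ has measure at most $C\eps^2$. By \eqref{eq:pmp}, the prior $\bar x=x^*(0)+\frac12P^{-1}p^*(0)$ is a $C$-Lipschitz function of $\xi=x^*(T)$. Hence the corresponding priors also have measure at most $C\eps^2$.
\end{proof}

\subsection{Sums of squares with a prescribed zero}

Part (a) of the next lemma is a matrix form of a known Chebyshev argument; compare \cite{GKV}.

\begin{lemma}\label{lem:sos}
\begin{enumerate}
\item[(a)] Let $E(x)$ be a symmetric matrix polynomial of degree at most $\nu$ with $|E|\le\beta$ on $\X$. Then, for every polynomial vector $s$, we have $s^\top\big(2^n(\nu+1)^n\beta I+E\big)s\in\Q_{\nu+\deg s}$.
\item[(b)] Let $\varrho(x)$ have degree at most $\nu$, where $\nu\ge2$, and let it vanish at an interior point $x^\circ$ of $\X$. Suppose that $\eps|x-x^\circ|^2\le\varrho\le C$ on $\X$, with $0<\eps\le1$. Then $\varrho\in\Q_d$ for some $d\le C(\nu/\eps)^{\gamma_0}$, where $\gamma_0$ is absolute.
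\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expand $E=\sum_\alpha E_\alpha\mathsf T_\alpha$ in the tensor Chebyshev polynomials of $\X$. There are at most $(\nu+1)^n$ terms, and $|E_\alpha|\le2^n\beta=:\beta'$. The identity $1-\mathsf T_k(t)^2=(1-t^2)\mathsf U_{k-1}(t)^2$ and telescoping over the coordinates give $1-\mathsf T_\alpha^2\in\Q_\nu$. Hence $1\pm\mathsf T_\alpha=\frac12(1\pm\mathsf T_\alpha)^2+\frac12(1-\mathsf T_\alpha^2)\in\Q_\nu$. The claim follows from
\[
\beta'I+E_\alpha\mathsf T_\alpha=\tfrac12(1+\mathsf T_\alpha)(\beta'I+E_\alpha)+\tfrac12(1-\mathsf T_\alpha)(\beta'I-E_\alpha).
\]

(b) Put $e=x-x^\circ$. Then $\varrho=e^\top N_0e$ with $N_0=\int_0^1(1-t)\nabla^2\varrho(x^\circ+te)\,dt$, and $N_0(x^\circ)\succeq\eps I$. By Markov's polynomial inequality, $B=C\nu^6\ge1$ bounds $N_0$ and its Lipschitz constant on $\X$. Define
\begin{equation}\label{eq:N}
N=N_0+16B^4\eps^{-3}\big(|e|^2I-ee^\top\big),\qquad\text{so that }\varrho=e^\top Ne .
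\end{equation}
We claim that $N\succeq\frac\eps2I$ on $\X$. This is clear if $|e|\le\eps/(2B)$. Otherwise, split a vector $z$ into parts $z_1$ parallel and $z_2$ orthogonal to $e$. Then
\[
z^\top Nz\ge\eps|z_1|^2-2B|z_1||z_2|+(4B^2/\eps-B)|z_2|^2\ge\tfrac\eps2|z|^2 .
\]
Thus $N_1=N-\frac\eps4I$ has spectrum in $[\eps/4,B']$, where $B'=CB^4\eps^{-3}$.

Let $q_k$ be the Taylor polynomial of degree $k$ of $\sqrt t$ at $B'$. The nonconstant coefficients in the series of $\sqrt{1-t}$ are negative and sum to $-1$. Hence $E=N_1-q_k(N_1)^2$ satisfies $|E|\le2B'\exp(-k\eps/(4B'))$ on $\X$, and its degree is at most $2k\nu$. For $k=\lceil C(B'\nu/\eps)^2\rceil$, part (a) shows that
\[
\varrho=|q_k(N_1)e|^2+e^\top\big(\tfrac\eps4I+E\big)e\in\Q_{2k\nu+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cert}}\label{app:cert}

\begin{proof}
Call a quantity \emph{moderate} if it is bounded by $C\eps^{-k}$ with an absolute exponent $k$. Set $\eta=\eps^4$.

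\emph{Step 1: Error coordinates.} Let $e=x-x^*$, $v=w-w^*$, and $\mathsf h=\ell+p^{*\top}f$. Define
\begin{align*}
\Lambda(\tau,e,v)&=\mathsf h(\tau,x^*+e,w^*+v)-\mathsf h(\tau,x^*,w^*)+\dot p^{*\top}e,\\
\phi_1(e)&=\phi(x^*(T)+e)-\phi(x^*(T))-p^*(T)^\top e .
\end{align*}
Integration by parts and \eqref{eq:pmp} give
\begin{equation}\label{eq:id}
J-J^*=|e(0)|_P^2+\int_0^T\Lambda\,d\tau+\phi_1(e(T)).
\end{equation}
By \eqref{eq:pmp} and saturation, all admissible $v$ satisfy
\begin{equation}\label{eq:bd}
\begin{gathered}
|\Lambda(\tau,e,0)|+|\phi_1(e)|\le C\min\{|e|^2,1+|e|\},\\
\Lambda\ge c|v|^2-C\min\{|e|^2,1+|e|\},\qquad |\dot e|\le C(\min\{|e|,1\}+|v|).
\end{gathered}
\end{equation}
Let $K(\tau,e,\pi)$ be $H(\tau,x^*+e,p^*+\pi)$ minus the first-order Taylor polynomial of $H$ at $(x^*,p^*)$. Then $K=\min_v(\Lambda+\pi^\top\dot e)$, so $K$ is concave in $\pi$.

We say that $S(\tau,e)$ has \emph{margin} $\beta$ on a set of values of $e$ if the three residuals
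\begin{equation}\label{eq:res}
\partial_\tau S+K(\tau,e,\nabla S),\qquad |e|_P^2+S(0,e),\qquad \phi_1(e)-S(T,e)
\end{equation}
are at least $\beta|e|^2$ there, the first one almost everywhere. A margin \emph{with respect to} $H^{[\mu]}$ is defined by replacing $H(\tau,x^*+e,p^*+\pi)$ with $H^{[\mu]}$ in $K$.

\emph{Step 2: A local subsolution.} Let $K^\eta$ be the quadratic Taylor term of $H^\eta$ at $(x^*,p^*)$. Consider the Riccati equation
\begin{equation}\label{eq:ric}
e^\top\dot\Pi e+K^\eta(\tau,e,2\Pi e)=\beta|e|^2\quad\forall e,\qquad\Pi(T)=\tfrac12\nabla^2\phi-\beta I .
\end{equation}
We first solve it with $K^0$ in place of $K^\eta$.

Bounded variations $v$ for which $v_i$ vanishes whenever $w_i^*$ is within a fixed distance of an endpoint are admissible after scaling. They are dense among the $L^2$ variations that vanish on the active components. By \eqref{eq:G}, the second-order term of \eqref{eq:id} on this subspace, with free $e(0)$, is at least
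\begin{equation}\label{eq:sv}
8\eps\big(|e(0)|^2+\|e\|_2^2+|e(T)|^2\big).
\end{equation}
This linear-quadratic problem has the Hamiltonian $K^0$. Let $\beta\in\{0,8\eps\}$. As long as the solution $\Pi_\beta$ exists, $e^\top\Pi_\beta(\tau)e$ is the optimal cost-to-go when the running and terminal costs are lowered by $\beta|e|^2$. The choice $v=0$ bounds it above by $C|e|^2$. Extending a trajectory backward to time $0$ with $v=0$ and using \eqref{eq:sv} bounds it below by $-C|e|^2$. Hence $\Pi_\beta$ exists on $[0,T]$, with $|\Pi_\beta|\le C$ and $P+\Pi_\beta(0)\succeq\beta I$. Gronwall's inequality gives $|\Pi_{8\eps}-\Pi_0|\le C\eps$.

The solution of \eqref{eq:Y} has the blocks $Y_1$ and $2\Pi_0Y_1$, where $Y_1$ is a fundamental matrix of a linear system with bounded coefficients. Thus $|Y_1^{-1}|\le C$. Moreover,
\[
(K^0-K^\eta)(\tau,e,\pi)=\sum_{j:\,0\le\psi_j^*(\tau)<\eta}\big(\nabla\psi_j^\top(e,\pi)\big)^2 .
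\]
Therefore $\Pi_{8\eps}$ solves \eqref{eq:ric} with $\beta=8\eps$ up to an $L^1$ error $C\Delta(\eta)+C\eps^2\le C\eps^2$. For $\eps\le c$, the exact solution $\Pi$ thus exists on $[0,T]$, lies within $C\eps^2$ of $\Pi_{8\eps}$, and satisfies $P+\Pi(0)\succeq7\eps I$.

Set $S_1=e^\top\Pi e$ and $r_1=c\eta$. For $|e|\le r_1$, the Taylor remainders are at most $\eps|e|^2$, so $S_1$ has margin $7\eps$ with respect to $H^\eta$. Also $|\psi_j-\psi_j^*|\le\eta/2$ at $(x^*+e,p^*+\nabla S_1)$. Hence the multipliers \eqref{eq:mu} are nonnegative there, and the margin holds for $H$ as well.

\emph{Step 3: A global subsolution.} Let $S_2(t,e_0)$ be the infimum of
\[
I=\int_t^T(\Lambda-6\eps|e|^2)\,d\tau+\phi_1(e(T))-6\eps|e(T)|^2
\]
over admissible trajectories with $e(t)=e_0$. For $\eps\le c$, \eqref{eq:bd} gives $I\ge c\|v\|_2^2-C(1+|e_0|^2)$, while $v=0$ gives $S_2\le C|e_0|^2$. For bounded $e_0$, the infimum can thus be restricted to $\|v\|_2\le C$. Consequently, $S_2$ is $C$-Lipschitz in $e_0$ on bounded sets. Dynamic programming shows that it is also $C$-Lipschitz in $t$: use $v=0$ for one inequality and $c|v|^2-C(1+|v|)\ge-C$ for the other.

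Apply dynamic programming with constant $w$ at points where $S_2$ is differentiable and $t$ is a Lebesgue point of the coefficients. This shows that the first residual in \eqref{eq:res} is at least $6\eps|e|^2$ almost everywhere. The third residual equals $6\eps|e|^2$. The second is at least $8\eps|e|^2$ by \eqref{eq:G} and \eqref{eq:id}.

To compare $S_2$ with $S_1$, it suffices to consider trajectories with $I\le C|e_0|^2$. Extend such a trajectory backward with $v=0$. Then \eqref{eq:id} gives $J-J^*\le C|e_0|^2+6(T+1)\eps\|e\|_\infty^2$. By \eqref{eq:G} and \eqref{eq:bd},
\[
\|e\|_\infty^2+\|v\|_2^2+\|\dot e\|_2^2\le C|e_0|^2/\eps .
\]
If $|e_0|\le r_2:=c\sqrt\eps\,r_1$, the trajectory stays in $|e|\le r_1$. The margin of $S_1$ then gives
\[
I\ge S_1(t,e_0)+\eps\Big(\int_t^T|e|^2d\tau+|e(T)|^2\Big).
\]
Furthermore, $|e_0|^2=|e(T)|^2-2\int_t^Te^\top\dot e\le|e(T)|^2+\frac12|e_0|^2+\frac C\eps\int_t^T|e|^2$. Thus, for some constant $c_1\in(0,1]$,
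\begin{equation}\label{eq:cmp}
c_1\eps^2|e|^2\le S_2-S_1\le C|e|^2\qquad\text{for }|e|\le r_2 .
\end{equation}

\emph{Step 4: Gluing and smoothing.} Let $a=c_1\eps^2r_2^2/4$. Define $S_3=\max\{S_1,S_2-a\}$ for $|e|\le r_2$, and $S_3=S_2-a$ elsewhere. By \eqref{eq:cmp}, the two formulas agree for $r_2/2\le|e|\le r_2$, and $S_3=S_1$ for $|e|\le2r_3$, where $r_3=c\sqrt a$. The function $S_3$ is locally $C$-Lipschitz, and its derivative coincides almost everywhere with that of $S_1$ or $S_2$. It has margin $6\eps$; for the second residual outside the ball, use $a\le\eps r_2^2$.

Convolve $S_3$ in $e$ with a smooth radial probability kernel of radius $r_4=c\eps r_3^2$. Subtract the value at $e=0$, which is a fixed multiple of $r_4^2\operatorname{tr}\Pi(\tau)$, and call the result $S_4$. Then $S_4=S_1$ for $|e|\le r_3$. Since $K$ is concave in $\pi$ and locally Lipschitz in $e$, Jensen's inequality shows that the residuals of $S_4$ are at least $6\eps|e|^2-Cr_4$ on the box $2\X$. Hence $S_4$ has margin $5\eps$ on $2\X$. On this box, $S_4$, $\nabla S_4$, and $\partial_\tau S_4$ are bounded by $C$, and their derivatives in $e$ up to order three are moderate.

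\emph{Step 5: Smooth multipliers.} Evaluate $\psi_j$ at $(x^*+e,p^*+\nabla S_4)$. For $|e|\le r_3$, let $m_j^{\rm in}$ be the square root of the multiplier \eqref{eq:mu}. That multiplier is either constant in $e$ or at least $\eta/2$. Let
\[
m_j^{\rm out}=\Big(\tfrac12\psi_j+\tfrac12\sqrt{\psi_j^2+r_4^2}\Big)^{1/2}\ge cr_4,\qquad m_j=\zeta m_j^{\rm in}+(1-\zeta)m_j^{\rm out},
\]
where $\zeta(e)\in[0,1]$ is a smooth cutoff equal to $1$ for $|e|\le r_3/2$ and to $0$ for $|e|\ge r_3$. The $C^3$ norms of the $m_j$ in $e$ are moderate.

The function $\mu\mapsto2\mu\psi_j-\mu^2$ is concave and at most $(\psi_j)_+^2$ for $\mu\ge0$. At $(m_j^{\rm out})^2$, it is at least $(\psi_j)_+^2-Cr_4$. With $\mu_j=m_j^2$, it follows that $H^{[\mu]}=H^\eta$ for $|e|\le r_3/2$, that $H^{[\mu]}\ge H^\eta-Cr_4$ for $|e|\le r_3$, and that $H^{[\mu]}\ge H-Cr_4$ elsewhere on $2\X$. If the constant in $r_4$ is small enough, $S_4$ has margin $4\eps$ with respect to $H^{[\mu]}$.

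\emph{Step 6: Polynomial approximation.} The tensor Bernstein operator of degree $k$ on $2\X$ approximates a function $g$ in $C^2$ with error at most $Ck^{-1/2}\|g\|_{C^3}$. Correct the approximant by an affine function so that its value and gradient at $e=0$ equal those of $g$. This operation is linear. Apply it to $S_4$ and $m_j$, and call the results $S$ and $\tilde m_j$. Then $S$ has Lipschitz coefficients, and $\partial_\tau S$ is the approximant of $\partial_\tau S_4$.

Up to moderate factors, the errors in $S$, $\partial_\tau S$, and $\tilde m_j$ are at most $k^{-1/2}|e|^2$, and the error in $\nabla S$ is at most $k^{-1/2}|e|$. The derivative of the first residual with respect to $\nabla S$ vanishes at $(e,\nabla S,m)=(0,0,m(\tau,0))$, so it is at most a moderate multiple of $|e|$. Hence every residual changes by at most a moderate multiple of $k^{-1/2}|e|^2$. For a moderate $k$, the polynomial $S$ has margin $2\eps$ on $2\X$ with respect to $H^{[\mu]}$, where now $\mu_j=\tilde m_j^2$. Its residuals vanish at $e=0$ and are bounded by $C$.

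\emph{Step 7: The certificate.} Define
\[
V(t,x)=\int_t^T\ell(\tau,x^*,w^*)\,d\tau+\phi(x^*(T))+p^*(t)^\top e+S(t,e),\qquad e=x-x^*(t).
\]
By \eqref{eq:pmp}, the three residuals equal
\[
\partial_\tau V+H^{[\mu]}(\tau,x,\nabla V),\qquad|x-\bar x|_P^2+V(0,x)-J^*,\qquad\phi(x)-V(T,x).
\]
On $\X$ the saturation is inactive, so these are polynomials of moderate degree. By Lemma~\ref{lem:sos}(b), each of them minus $\eps|e|^2$ belongs to $\Q_d$ for a moderate $d$. This proves \eqref{eq:c1}.

Finally, let $p=\nabla V$ and $\omega_i=\kappa_i-M_i^{-1/2}\sum_{j:\,i(j)=i}s_j\mu_j$. Expanding the square gives
\[
\ell+p^\top f=H^{[\mu]}+|w-\omega|_M^2+2\sum_j\sqrt{M_{i(j)}}\,\mu_jg_j(w)+2\sum_{j<j',\ i(j)=i(j')}\mu_j\mu_{j'} .
\]
Every $\mu_j$ is a square, so \eqref{eq:c2} follows. At $e=0$, we have $\mu_j=(\psi_j^*)_+$, and therefore $\omega=\proj_\W\kappa=w^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ocp}}\label{app:ocp}

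\begin{proof}
(i) Saturation does not change the values or the minimizers for $x_0\in\B$. The saturated value function is bounded. It is an infimum, over a bounded subset of $L^2$, of functions whose gradients in $x_0$ are uniformly Lipschitz. Hence $C|x_0|^2-\mathcal V(x_0)$ is convex. By Lemma~\ref{lem:cvx} and boundedness of $\mathcal V$, almost every $x_0$ admits $s\in\R^n$ and $A>0$ with
\[
\mathcal V(x_0+z)\ge\mathcal V(x_0)+s^\top z-A|z|^2\qquad\text{for all }z\in\R^n .
\]
The initial state of an optimal trajectory is a Lipschitz function of its terminal state, through the map $Z$. By Lemma~\ref{lem:deg} and the Borel--Cantelli lemma, for almost every $x_0$, all minimizers also satisfy $\Delta(\eps^4)\le\eps^2$ for all sufficiently small $\eps=2^{-k}$.

Fix $x_0$ with both properties; from now on, constants may depend on $x_0$. Consider the saturated problem \eqref{eq:P} with $P=(A+1)I$ and $\bar x=x_0+\frac12P^{-1}s$. It satisfies $J-J^*\ge|\chi-x_0|^2$, with $J^*=\mathcal V(x_0)+|x_0-\bar x|_P^2$. Its minimizers are those from $x_0$, so they stay in the interior of $\X$. By Lemma~\ref{lem:prop}, they are $\eps$-regular for small $\eps=2^{-k}$. Proposition~\ref{prop:cert} and the argument in the proof of Theorem~\ref{thm:exact}, restricted to relaxed trajectories starting at $x_0$, prove (i).

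(ii) Integrating the constraint of \eqref{eq:las} along the optimal trajectory gives $\mathcal V_d\le\mathcal V$. For the converse bound, note that there are no multipliers and $H=H_{\rm u}$. The pair $(x^*,p^*)$ solves a polynomial differential equation and is therefore analytic on $[0,T]$.

Take $S$ from Step~6 above and replace its coefficients by their Bernstein polynomials in $\tau$. These converge uniformly and keep the endpoint values. Their derivatives are averages of the original derivatives, with probability kernels that concentrate uniformly at $\tau$. Moreover, $K(\tau,e,\nabla S)/|e|^2$ is continuous in $\tau$ and in the coefficients of $S$, uniformly for $e\in2\X\setminus\{0\}$. Hence some fixed Bernstein degree retains the margin $\eps$.

The resulting $V$ is polynomial in $x$ with analytic coefficients, and $V(0,x_0)=\mathcal V(x_0)$. Apply \eqref{eq:N} to $\varrho=\partial_\tau V+H(x,\nabla V)$, with one $B$ for all $\tau$. This gives $\varrho=e^\top Ne$, where $N$ is analytic and positive definite on $[0,T]\times\X$. Thus $\varrho=|s|^2$ for the analytic vector function $s=N^{1/2}e$.

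Functions that are analytic near a compact box have exponentially convergent Chebyshev expansions. We can therefore choose polynomials $V_k$ and $s_k$ in $(\tau,x)$, of degree $O(k)$, that approximate $V$ in $C^1$ and $s$ uniformly, with errors at most $C\exp(-ck)$. The polynomial
\[
\partial_\tau V_k+H(x,\nabla V_k)-|s_k|^2
\]
has degree $O(k)$ and is bounded by $C\exp(-ck)$ on $[0,T]\times\X$. Apply Lemma~\ref{lem:sos}(a) on this box and add the SOS term $|w-\kappa(x,\nabla V_k)|_M^2$. We obtain
\[
\partial_\tau V_k+\nabla V_k^\top f+\ell+\delta_k\in\widetilde\Q_{Ck},\qquad\delta_k=Ck^{n+1}\exp(-ck).
\]
Likewise, \eqref{eq:c1} and Lemma~\ref{lem:sos}(a) give $\phi-V_k(T,\cdot)+\delta_k\in\Q_{Ck}$. Hence $V_k-\delta_k(1+T-\tau)$ is feasible for \eqref{eq:las} at an order $O(k)$, and its value is at least $\mathcal V(x_0)-C\delta_k$. Since $\mathcal V_d$ is nondecreasing in $d$, the claim follows.
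\end{proof}

\end{document}
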